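# The polynomial-time threshold for ℓ₂ attacks on mixtures of multi-class linear classifiers, under the randomized Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lattice climber attack is maximal against mixtures of binary linear classifiers, but it has no guarantee with more classes. We determine what efficient ℓ₂ attacks can guarantee against mixtures of linear classifiers with any fixed number $k\ge3$ of classes. Suppose that an optimal attack has loss $\alpha$, and that the efficient attacker may use $\lambda\ge1$ times its budget, for a fixed rational $\lambda$. We define a threshold $\tau_k(\alpha,\lambda)$ by a Gaussian extremal problem in dimension $k-1$. A randomized polynomial-time attack reaches it up to any fixed additive error. Under the randomized Exponential Time Hypothesis, no such attack exceeds it by a constant in the worst case. When one perturbation fools every classifier and $\lambda=1$, the threshold is about 31.7% for three classes, lies between 2.01% and 2.11% for ten classes, and decays as $e^{-(1+o(1))k/2}$. In the same regime, as $k\to\infty$, it jumps from $0$ to $1/2$ when $\lambda$ crosses $\sqrt{k/(2\ln k)}$.

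## 1 Introduction

A mixture answers each query with a classifier drawn at random from a fixed collection. Mixtures were proposed as a defense against adversarial examples on game-theoretic grounds [17, 20]. Their robustness is estimated by running an attack, so a weak attack gives an inflated estimate, as Dbouk and Shanbhag demonstrated [7].

Gnecco Heredia, Negrevergne and Chevaleyre [11, 12] asked what an attack on a mixture should guarantee. They showed that optimality is NP-hard and designed the lattice climber attack (LCA), which fools an inclusion-maximal set of binary linear classifiers. In particular, it fools all of them whenever this is possible. Their experiments have ten and one hundred classes, where this guarantee is unavailable. They close by suggesting that the difficulty of attacking a mixture might itself be a source of robustness.

We measure this difficulty exactly for linear classifiers with a fixed number $k\ge3$ of classes, in the ℓ₂ threat model. The answer is a function $\tau_k(\alpha,\lambda)$ of the optimal loss $\alpha$ and of the factor $\lambda$ by which the efficient attacker may enlarge the budget. It does not depend on the dimension, the size of the mixture or the margins. Our contributions are these:

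- Under the randomized Exponential Time Hypothesis, no polynomial-time attack guarantees a loss of $\tau_k+\eta$ for a fixed $\eta>0$ (Theorem 1). This includes $\alpha=1$, where maximality and optimality coincide. For $k=3$ and $\alpha=\lambda=1$ we prove NP-hardness (Theorem 2).
- We give a randomized polynomial-time attack that guarantees $\tau_k-\eta$ and respects the allowed budget exactly (Theorem 3).
- For $\lambda=1$ we compute $\tau_k$ up to a relative error that is exponentially small in $k$. We also find its limit as $k\to\infty$ on the critical scale of $\lambda$ (Theorem 4).

Under that hypothesis, it follows that for every efficient attack there is a ten-class linear mixture, and an input, at which the true robust accuracy is 0% and the attack reports more than 97.8%. The figure 97.8% cannot be raised to 98%.

## 2 Preliminaries

**Notations.** We write $[m]=\{1,\dots,m\}$, and $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor. The standard Gaussian density, distribution function and tail are $\phi$, $\Phi$ and $\bar\Phi=1-\Phi$. The all-ones vector is $\mathbf 1$. Throughout, $k\ge3$ and $n=k-1$.

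**Problem setting.** A linear classifier gives each class an affine score. It is correct when the true class has a strictly larger score than every other class. Fix a labeled point $(x,y)$, a budget $\epsilon$ and classifiers $h_1,\dots,h_m$.

Let $f_{ij}(\delta)$ be the score that $h_i$ gives at $x+\epsilon\delta$ to the $j$-th wrong class, minus the score that it gives to $y$. The *margin map* $f_i=(f_{i1},\dots,f_{in})$ is affine, and every affine map arises in this way. The perturbation $\delta$ fools $h_i$ when $f_i(\delta)$ belongs to
$$\mathcal V=\{u\in\mathbb R^n:\ \max_j u_j\ge0\}.$$

**Mixtures and attacks.** For a mixture with probabilities $q_1,\dots,q_m$, the loss and the adversarial loss are
$$\ell(\delta)=\sum_i q_i\,\mathbb 1\{f_i(\delta)\in\mathcal V\},\qquad \ell^*=\max_{|\delta|\le1}\ell(\delta).$$
A *$\lambda$-attack* receives all these data as rational numbers and returns $\delta$ with $|\delta|\le\lambda$. The usual threat model is $\lambda=1$. The numbers $k$, $\lambda$ and the error $\eta$ are constants, and the exponent of a polynomial running time may depend on them.

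**Complexity assumption.** We use the randomized Exponential Time Hypothesis (rETH) in the following form: no bounded-error randomized algorithm decides 3-SAT on $\nu$ clauses in time $2^{o(\nu)}$.

## 3 Attacking a mixture of multi-class classifiers

### 3.1 Vulnerability regions and their profiles

With two classes, a classifier is fooled on a half-space, and intersecting vulnerability regions is a convex problem. With $k$ classes it is fooled on a union of $n$ half-spaces, so the attacker must also choose a wrong class for each classifier.

For example, take three classes and margins $u-1$ and $-u-1$, where $u$ is a linear function of $\delta$ that varies across the mixture. A perturbation that makes $u$ a random sign fools every classifier. One that makes $u$ a standard Gaussian has the same two moments, yet its loss is only $2\bar\Phi(1)$. We will show that gaps of this kind account for the whole worst-case difficulty.

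A *profile* is a finitely supported random vector $Y\in\mathbb R^n$ with mean $-\mathbf 1$. For a positive semidefinite matrix $C$, let
$$F(C)=\mathbb P\big(\max_j Z_j\ge1\big),\qquad Z\sim\mathcal N(0,C).$$
Define
$$\psi_k(z,\lambda)=\inf\big\{F(\lambda^2\operatorname{Cov}Y):\ Y\text{ is a profile with }\mathbb P(Y\in\mathcal V)\ge z\big\}.$$
The **threshold** $\tau_k(\cdot,\lambda)$ is the largest convex function below $\psi_k(\cdot,\lambda)$ on $[0,1]$. We drop $k$ and $\lambda$ when they are fixed. Thus $\tau(\alpha)$ is the infimum of $\theta\psi(z)+(1-\theta)\psi(z')$ over convex combinations $\theta z+(1-\theta)z'=\alpha$.

**Lemma 1.**

(a) $F$ is continuous, and $F(s^2C)$ is nondecreasing in $s\ge0$. For $s\in[1/2,1]$ we have $F(s^2C)\ge F(C)-n(1-s)$.

(b) If $C\succeq C'$, then $F(C)\ge\min\{F(C'),1/2\}$.

(c) We have $\psi\le1/2$. The function $\tau$ is continuous and nondecreasing, with $\tau(\alpha)\le\alpha/2$ and $\tau(1)=\psi(1)$.

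All proofs are in Appendix A.

### 3.2 Limits of an efficient attack

**Theorem 1 (Hardness above the threshold).** Fix $k\ge3$, $\alpha\in(0,1]$, $\lambda\ge1$ and $\eta>0$. Under rETH, no randomized polynomial-time algorithm distinguishes the following cases for a mixture of $k$-class linear classifiers:

- $\ell^*\ge\alpha$;
- $\ell(\delta)\le\tau_k(\alpha,\lambda)+\eta$ for every $|\delta|\le\lambda$.

This holds even when every classifier is correct at $x$. Consequently, under rETH, no randomized polynomial-time $\lambda$-attack exceeds $\tau_k(\alpha,\lambda)+\eta$ with probability $2/3$ on all instances with $\ell^*\ge\alpha$.

The proof starts from the hardness of deciding whether a subspace of matrices contains a rank-one matrix $u\otimes u$. The perturbation is a list of tensors, intended to be the even powers of $u$. A classifier that is linear in this list can evaluate any even polynomial of random projections of $u$. Such polynomials can imitate any profile.

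When no rank-one matrix is close to the subspace, a central limit theorem makes the margins nearly Gaussian for every perturbation. A permutation symmetry prevents the attacker from changing the shape of their covariance. A pointwise correction ensures that, in the first case with $\alpha=1$, every classifier is fooled.

For three classes at the nominal budget, a weaker assumption suffices.

**Theorem 2 (Three classes).** For every $\eta>0$, it is NP-hard to distinguish mixtures of three-class linear classifiers with $\ell^*=1$ from those with $\ell^*\le2\bar\Phi(1)+\eta$.

## 4 An attack that reaches the threshold

The attack has two parts. A semidefinite relaxation supplies a Gaussian perturbation with the right expected loss. A search procedure then finds a solution of the relaxation whose Gaussian stays within the budget.

### 4.1 Relaxed attacks

A *relaxed attack* is a triple $(z,\mu,\Sigma)$ with $|\mu|^2+\operatorname{tr}\Sigma\le1$ and the following property. For each $i$ there are a finitely supported random vector $X_i$ and a random index $J_i\in\{0,\dots,n\}$ such that

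- $\mathbb EX_i=\mu$ and $\operatorname{Cov}X_i\preceq\Sigma$;
- for each $j\in[n]$, $\mathbb P(J_i=j)=z_{ij}$, and $f_{ij}(X_i)\ge0$ whenever $J_i=j$.

Its *value* is $\sum_iq_i\sum_{j\in[n]}z_{ij}$. We measure $z$ in the Euclidean seminorm $\|z\|^2=\sum_iq_i\sum_{j\in[n]}z_{ij}^2$.

In the variables $z$, $\mu$ and $M=\Sigma+\mu\mu^\top$, relaxed attacks are described by a semidefinite program. Indeed, we may replace $X_i$ by $\mathbb E[X_i\mid J_i]$. With $v_{ij}=\mathbb E[X_i\mathbb 1\{J_i=j\}]$, the conditions become $\operatorname{tr}M\le1$, $z_{ij}\ge0$ and
$$\sum_{j=0}^nz_{ij}=1,\qquad\sum_{j=0}^nv_{ij}=\mu,\qquad M\succeq\sum_{j=0}^n\frac{v_{ij}v_{ij}^\top}{z_{ij}},\qquad z_{ij}f_{ij}\!\left(\frac{v_{ij}}{z_{ij}}\right)\ge0\quad(j\in[n]).$$
The matrix condition is a Schur complement, and the last condition is linear in $(v_{ij},z_{ij})$.

**Rounding.** Call a relaxed attack *$\kappa$-flat* if $|\mu|<1$ and
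$$\mu^\top\Sigma\mu+|\Sigma|^2\le\kappa\,(1-|\mu|^2)^2.$$

**Lemma 2.** Let $(z,\mu,\Sigma)$ be $\kappa$-flat with value $a$. Let $s\in[1/2,1)$ and $\delta\sim\mathcal N(\mu,s^2\lambda^2\Sigma)$. Then
$$\mathbb E\big[\ell(\delta)\,\mathbb 1\{|\delta|\le\lambda\}\big]\ge\tau(a)-n(1-s)-\frac{4\kappa}{(1-s^2)^2}.$$

**Averaging.** Flatness is not a convex constraint. The next lemma gives a way around this: two relaxed attacks with similar $z$ and distant means can be merged into one with budget to spare.

**Lemma 3.** If $(z,\mu,\Sigma)$ and $(z',\mu',\Sigma')$ are relaxed attacks, then so is their *average*
$$\left(\min(z,z'),\ \frac{\mu+\mu'}2,\ \frac{\Sigma+\Sigma'}2\right),$$
where the minimum is taken entrywise.

### 4.2 Searching for a flat solution

Fix a target $\alpha\le\ell^*$, a constant $\kappa\in(0,1)$ and an integer $B$. Put $\beta=\kappa/(2\cdot10^5n)$. After adding a coordinate that no classifier uses, we may assume that an optimal perturbation $\delta^*$ has norm exactly one.

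A *probe* has four parameters: an estimate $\hat z$, a center $c$, a radius $r$ and a level $b$. It minimizes the norm of the pair
$$\left(z-\hat z,\ \ \frac{\Sigma+(\mu-c)(\mu-c)^\top}{r^2}\right)\tag{1}$$
over relaxed attacks of value at least $\alpha$ that satisfy
$$c^\top\Sigma c+(\langle c,\mu\rangle-b)^2\le\beta^2r^4.\tag{2}$$
Here the squared norm of a pair is $\|\cdot\|^2+|\cdot|^2$. Both (1) and (2) are affine in $(z,\mu,M)$, so a probe is a convex program.

Infeasible probes are ignored. If the minimum is at most $\beta$, the minimizer is a *hit*. Otherwise the probe is a *miss*, and we write $(\Delta,W)$ for the minimizing pair (1) scaled to norm one.

> **Algorithm 1: Zoom($\hat z$)**
>
> Set $c_0=0$ and $r=1$. Repeat the following $B$ times, then record $c_0$.
>
> 1. Grow a tree of centers from $c_0$ to depth $\lceil16/\beta^2\rceil$, discarding centers farther than $2r$ from $c_0$. At each center $c$, probe every $b$ in a grid of mesh $\beta r^2$ on $[(1+|c|^2-r^2)/2,\ (1+|c|^2)/2]$. For each miss:
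>    - record the *correction* $\hat z+\beta\Delta/2$;
>    - give $c$ the children $c\pm\beta r w/4$, for each vector $w$ with eigenvalue at least $\beta/4$ in an orthonormal eigenbasis of $W$.
> 2. Record the average of every pair of hits of this tree, including each hit paired with itself.
> 3. If there is no hit, stop. Otherwise replace $c_0$ by the mean $\mu$ of any hit, and halve $r$.

The *search* runs Zoom($0$), and then runs Zoom recursively on every recorded correction, to depth $\lceil4/\beta^2\rceil$. Each tree has constant size, because $W$ has at most $16/\beta^2$ eigenvalues of size at least $\beta/4$. The search therefore makes $B^{O(1)}$ probes.

**Lemma 4.** The search records either a $\kappa$-flat relaxed attack of value at least $\alpha-\kappa$, or a point within distance $2^{-B}$ of $\delta^*$.

In the first case we apply Lemma 2. In the second case we recover an optimal attack by convex programming.

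**Theorem 3 (The threshold is attainable).** Fix $k\ge3$, a rational $\lambda\ge1$ and $\eta>0$. There is a randomized polynomial-time $\lambda$-attack that, on every mixture of $k$-class linear classifiers, returns with probability at least $2/3$ a perturbation satisfying
$$\ell(\delta)\ge\tau_k(\ell^*,\lambda)-\eta.$$

## 5 Values of the threshold

Let
$$G_k(\alpha)=(k-1)\,\bar\Phi\!\left(\sqrt{\frac{k-1}{\alpha}-1}\right).$$

**Theorem 4.** Let $k\ge3$ and $\alpha\in(0,1]$.

(a) $\big(1-2G_k(1)\big)\,G_k(\alpha)\le\tau_k(\alpha,1)\le G_k(\alpha)$.

(b) $\tau_3(1,1)=2\bar\Phi(1)$.

(c) Fix $\alpha$ and $c>0$, and let $\lambda_k=c\sqrt{k/(2\ln k)}$. Then
$$\lim_{k\to\infty}\tau_k(\alpha,\lambda_k)=\begin{cases}0&\text{if }c<1,\\[4pt]\dfrac{\max\{c^2\alpha-1,\,0\}}{2(c^2-1)}&\text{if }c>1.\end{cases}$$

The upper bound in (a) comes from spreading the errors evenly over the wrong classes. The lower bound must rule out any substantial gain from tilting the half-spaces so that they overlap. We prove it by reflecting the Gaussian measure through one point of each half-space.

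| Classes $k$ | Lower bound | Upper bound |
|---|---|---|
| 3 | 0.3173 | 0.3174 |
| 5 | 0.111 | 0.167 |
| 10 | 0.0201 | 0.0211 |
| 20 | $2.09\cdot10^{-4}$ | $2.10\cdot10^{-4}$ |
| 100 | $2.0\cdot10^{-21}$ | $2.1\cdot10^{-21}$ |

*Table 1. Bounds on $\tau_k(1,1)$, the threshold when one perturbation fools the whole mixture.*

**Final discussion.** The experiments of [11] suggest that mixtures with a common vulnerability region are the easier ones to attack. For binary linear classifiers this is a theorem. Table 1 shows how badly it fails, in the worst case, with more classes.

A larger budget helps only in part. For large $k$, a factor of about $\sqrt{k/(2\ln k)}$ is needed before a constant loss can be guaranteed. By Lemma 1(c) and Theorem 1, no constant factor guarantees a loss of $1/2+\eta$. These negative statements assume rETH. They concern large, specially built mixtures, and they do not predict the behavior of trained models.

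## 6 Related work

**Attacks on mixtures.** Exact optimization is known to be NP-hard for binary linear classifiers [11, 17, 19]. Perdomo and Singer [19] give a convex relaxation that succeeds under additional conditions. For binary linear classifiers, ARC is effective [7] and LCA is maximal [11, 12]. These results give neither an approximation threshold nor an unconditional guarantee, independent of the size of the mixture, for multi-class classifiers.

**Geometric optimization.** Ben-David, Eiron and Simon [3] study the related problem of finding dense regions, with and without a margin. Margins of the form $\pm\langle w_i,\delta\rangle-1$ give the furthest hyperplane problem of Karnin et al. [15], who prove a bicriteria guarantee and constant-factor hardness for the margin. Their symmetric instances form a special case of ours with $k=3$. Theorem 2 uses such instances. Its subspace and decoding argument are those of Guruswami et al. [13] and of Briët, Regev and Saket [5].

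**Semidefinite relaxations.** For a single classifier, our relaxation is a generalized Chebyshev bound [23]. Matching a semidefinite gap by a hardness result follows the pattern of Raghavendra's theorem [21]. Reducing correlations in order to preserve a global constraint is an idea of Raghavendra and Tan [22]. The corrections in Algorithm 1 are perceptron steps. Lemma 1(b) is a known type of consequence of Ehrhard's inequality; compare [6].

**Hardness from unentangled proofs.** Theorem 1 starts from results of Aaronson et al. [1] and of Harrow and Montanaro [14]. Barak et al. [2] used these to prove hardness for the $2\to4$ norm. Bhattiprolu [4] recently proved hardness for the related problem of subspace distortion. De and Servedio [8] use central limit theorems for tensors whose flattenings have small operator norm. Pointwise polynomial approximation by smoothing and Taylor expansion appears in [9].

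## 7 Conclusion

Under rETH, we have determined the worst-case loss that a polynomial-time ℓ₂ attack can guarantee against a linear mixture with a fixed number $k\ge3$ of classes. At the nominal budget it is exponentially small in $k$, even when every classifier can be fooled at once.

Our attack is not practical, because the exponent of its running time depends on the accuracy. For $k\ge4$ we give close bounds on $\tau_k(1,1)$ for large $k$, but no closed form. We also leave open the ℓ∞ threat model, and whether Theorem 1 can be strengthened to NP-hardness in general.

## A Proofs

For a random vector $Y\in\mathbb R^n$, let $J(Y)$ be the first index $j$ with $Y_j\ge0$, or $0$ if there is none. Replacing $Y$ by $\mathbb E[Y\mid J(Y)]$ preserves the mean and does not increase the covariance. It also does not decrease $\mathbb P(Y\in\mathcal V)$.

### A.1 Proof of Lemma 1

(a) No centered Gaussian variable has an atom at $1$, so $F$ is continuous. Monotonicity in $s$ is clear. Since $t\phi(t)\le1/4$ for all $t$,
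$$F(C)-F(s^2C)\le\sum_j\mathbb P(1\le Z_j<1/s)\le\frac n4\left(\frac1s-1\right)\le n(1-s).$$

(b) We may assume $C'\ne0$. Write $Z=Z'+Z''$, with independent centered Gaussians of covariances $C'$ and $C-C'$.

Ehrhard's inequality [10] states that $\Phi^{-1}$ of the Gaussian measure is concave under Minkowski combinations of convex sets. Hence $H(u)=\Phi^{-1}\big(\mathbb P(Z'+u<\mathbf 1)\big)$ is concave. It is never $+\infty$ and it is finite near $0$. So $H(u)\le H(0)+\langle b,u\rangle$ for some $b$, and
$$1-F(C)=\mathbb E\,\Phi(H(Z''))\le\Phi\!\left(\frac{H(0)}{\sqrt{1+\operatorname{Var}\langle b,Z''\rangle}}\right)\le\max\{1-F(C'),\,1/2\}.$$

(c) Let $(Y_1,Y_2)$ equal $(-1/p,0)$ with probability $p$, and $(0,-1/(1-p))$ otherwise. Let the other coordinates equal $-1$. This profile lies in $\mathcal V$, and
$$F(\lambda^2\operatorname{Cov}Y)\le\tfrac12+\bar\Phi\big(\sqrt{1/p-1}\,/\lambda\big).$$
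Letting $p\to0$ gives $\psi\le\psi(1)\le1/2$. Also $\psi(0)=0$ and $\tau(1)=\psi(1)$. Convexity now gives every claim except continuity at $1$.

Since $\psi$ is nondecreasing, for every $z_0<1$ we have
$$\tau(\alpha)\ge\psi(z_0)\,\frac{\alpha-z_0}{1-z_0}.\tag{3}$$
It therefore suffices to show that the left limit $\psi(1^-)$ is at least $\psi(1)$. We may assume $\psi(1^-)<1/2$.

Take profiles with $\mathbb P(Y\in\mathcal V)\to1$ and $F(\lambda^2\operatorname{Cov}Y)\to\psi(1^-)$. Their covariances are bounded, because a coordinate whose variance tends to infinity forces $\liminf F\ge1/2$. Along a subsequence, the covariances converge to some $C$ and the profiles converge in law. The limit has mean $-\mathbf 1$, has covariance at most $C$, and lies in the closed set $\mathcal V$. Conditioning it on $J$ gives a profile with the same three properties. By (a) and (b), $\psi(1^-)=F(\lambda^2C)\ge\psi(1)$. ∎

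### A.2 Proof of Theorem 1

We use two known results.

**Theorem A** ([1, 14]; see also [2]). For each $\zeta>0$, a 3-SAT formula with $\nu$ clauses can be mapped in time $2^{\sqrt\nu\operatorname{polylog}\nu}$ to a real symmetric operator $0\preceq T\preceq I$ on $\mathbb R^{d_0}\otimes\mathbb R^{d_0}$ such that:

- if the formula is satisfiable, then $T(u\otimes u)=u\otimes u$ for some unit vector $u$;
- otherwise, $\langle a\otimes b,T(a\otimes b)\rangle\le\zeta$ for all unit vectors $a,b$.

Here $T$ is the real part of the accepting operator in the perfect-completeness two-prover protocol of [14]. Both honest provers send the same real vector, a tensor power of the normalized sign vector of an assignment. We may average $T$ with its conjugate under the swap of the two factors. We need its entries only to $\operatorname{poly}(d_0)$ bits.

For a symmetric tensor $A$ of order $t$, let $I_t(A)$ be the associated Hermite polynomial in a variable $\omega$. It is linear in $A$, and $I_t(v^{\otimes t})=\mathrm{He}_t(\langle v,\omega\rangle)$ for unit vectors $v$. For standard Gaussian $\omega$, different orders are orthogonal, and $\mathbb E\,I_t(A)I_t(A')=t!\langle A,A'\rangle$. A *flattening* of $A$ is a matrix obtained by splitting its indices into two nonempty groups.

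**Theorem B** (Nualart–Peccati and Peccati–Tudor; see [18, Theorems 5.2.7 and 6.2.3]). Consider a sequence of random vectors of fixed length, whose coordinates have the form $I_t(A)$ with fixed orders $t\ge2$. Suppose that their covariances converge, and that all flattenings of the tensors $A$ tend to zero in operator norm. Then the vectors converge to a centered Gaussian, in law and in all moments.

The usual hypothesis is that the contractions tend to zero. It follows from ours, because a flattening $K$ satisfies $|KK^\top|\le\|K\|_{\rm op}|K|$. Moments converge by hypercontractivity.

**Step 1: profiles.** If $\alpha=1$, choose one profile supported in $\mathcal V$. If $\alpha<1$, choose two profiles, and weights for them, so that the weighted average of $\mathbb P(Y\in\mathcal V)$ is strictly larger than $\alpha$. By Lemma 1(c), we can arrange in both cases that the weighted average of $F(\lambda^2\operatorname{Cov}Y)$ is less than $\tau(\alpha)+\eta/4$.

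These properties survive a small change of the weights and probabilities, followed by a rescaling of coordinates that restores the mean. So we may assume that the weights are rational, and that each profile is uniform on a list $y_1,\dots,y_N$, with a common $N\ge2$. Let $\Lambda$ bound the absolute values of all their coordinates.

We will choose a small $\rho\in(0,1/4]$, and after it a small $\zeta$ and a large integer $Q$. None of them depends on the formula.

**Step 2: polynomials.** For $\xi\in\mathbb R^N$, let $a(\xi)$ be the first index that maximizes $\cos\xi_a$. Let $e(\xi)$ be the corresponding standard basis vector. We construct even polynomials $p:\mathbb R^N\to\mathbb R^N$ and $R:\mathbb R^N\to\mathbb R$ such that $p$ commutes with permutations of the coordinates and
$$\sum_ap_a=1,\qquad\|p(\xi)-e(\xi)\|_1\le R(\xi)\ \text{ for all }\xi,\qquad\|R\|_{L^2}\le\rho^2.\tag{4}$$
The $L^2$ norm is taken for the standard Gaussian measure.

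Let $\iota>0$ be small. Choose a continuous function $\tilde r$ of $(\cos\xi_a)_a$ with values in $[\iota,2]$. We require it to equal $2$ when the two largest cosines differ by at most $\iota$, and to equal $\iota$ when they differ by at least $2\iota$. Then $\|\tilde r\|_{L^2}\to0$ as $\iota\to0$. A sufficiently sharp softmax $\tilde e$ of the cosines satisfies $\|\tilde e-e\|_1\le\tilde r$ everywhere.

Approximate $\tilde e$ and $\tilde r$ uniformly within $\iota$ by polynomials in the cosines. Replace these trigonometric polynomials by their Taylor polynomials $p^0$ and $r^0$ of degree less than an even integer $D$. For a constant $K$ that does not depend on $D$,
$$\|p^0-\tilde e\|_1,\ |r^0-\tilde r|\ \le\ E(\xi):=\iota+K^{D+1}|\xi|^D/D!.$$
The $L^2$ norm of $|\xi|^D$ is at most $(N+2D)^{D/2}$, so $\|E\|_{L^2}\to\iota$ as $D\to\infty$.

Average $p^0$ over conjugation by permutations, which preserves its error bound. Then project it orthogonally onto $\{\sum_ap_a=1\}$, which at most doubles the error. Call the result $p$, and put $R=r^0+3E$. Then
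$$\|p-e\|_1\le\tilde r+2E\le R\le\tilde r+4E.$$
This proves (4) for small $\iota$ and large $D$.

Write the Hermite expansions, over $t=2,4,\dots,D$, as
$$p_a=\frac1N+\sum_tI_t(A_{a,t}),\qquad R=R_0+\sum_tI_t(A'_t).$$
The order-$t$ part of $p$ commutes with permutations, and its coordinates sum to zero. Its covariance is therefore $w_tC_e$ for some $w_t\ge0$, where
$$C_e=\operatorname{Cov}e=I/N-\mathbf 1\mathbf 1^\top/N^2.$$

Put $w'_t=t!|A'_t|^2$. Since $\operatorname{tr}C_e\ge1/2$, (4) gives $\sum w_t\le(1+\sqrt2\rho^2)^2$. It also gives $\sum w'_t\le\rho^4$ and $0\le R_0\le\rho^2$. Hence
$$\Gamma:=\sum_t\big(w_t+w'_t/\rho^2\big)\le(1+\rho)^2.$$
Let $b_t=\big((w_t+w'_t/\rho^2)/\Gamma\big)^{1/2}$, so that $\sum b_t^2=1$. Omit the orders with $b_t=0$.

**Step 3: tensors.** Let $T_{ij}$ denote $T$ acting on positions $i,j$ of a tensor of order $t$. Let $\bar T$ be its average over all pairs. Put $L=\lceil1/\zeta\rceil$, and let $\Pi_t$ be symmetrization followed by $\bar T^L$. This operator has norm at most one, and its values are symmetric tensors. In the satisfiable case it fixes $u^{\otimes t}$.

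In the unsatisfiable case, every flattening of $X=\Pi_tU$ has operator norm at most
$$(1+t)\sqrt\zeta\,|U|.\tag{5}$$
To see this, take unit tensors $V,V'$ on the two groups of indices, and positions $i,j$ in different groups. Since $s^{2L}(1-s)\le1/(2L)$ on $[0,1]$,
$$|X-T_{ij}X|^2\le\langle X,(I-T_{ij})X\rangle\le\binom t2\langle X,(I-\bar T)X\rangle\le t^2\zeta|U|^2.$$
Fixing all indices other than $i,j$ turns $V\otimes V'$ into a product of two vectors. Summing Theorem A over those indices gives
$$|T_{ij}(V\otimes V')|^2\le\langle V\otimes V',T_{ij}(V\otimes V')\rangle\le\zeta.$$
The two estimates bound $\langle X,V\otimes V'\rangle$ by (5).

**Step 4: the mixture.** A perturbation is a list $\delta=(U_t)_t$ of tensors over $\mathbb R^{d_0}$, with $|\delta|^2=\sum|U_t|^2$. Put $X_t=\Pi_tU_t/b_t$. For a matrix $\omega\in\mathbb R^N\otimes\mathbb R^{d_0}$, define
$$P_{\omega,a}(\delta)=\frac1N+\sum_tI_t(A_{a,t}\otimes X_t)(\omega),\qquad R_\omega(\delta)=R_0+\sum_tI_t(A'_t\otimes X_t)(\omega).$$
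Each product is viewed as a symmetric tensor of order $t$ over $\mathbb R^N\otimes\mathbb R^{d_0}$. These functions are affine in $\delta$. For each chosen profile and each $\omega$, take the classifier with margin map
$$f_\omega(\delta)=\sum_aP_{\omega,a}(\delta)\,y_a+\big(\Lambda R_\omega(\delta)+\rho\big)\mathbf 1.$$

The profile is drawn according to its weight. The matrix $\omega$ is drawn from a distribution of support size $\operatorname{poly}(d_0)$ that has the standard Gaussian moments up to order $Q\ge2D$.

Such a distribution is explicit. The first $Q$ Gaussian moments are integers, and they form an interior point of the convex hull of the moment curve. They are therefore the moments of the uniform law on a finite multiset of rationals. Give $\omega$ entries that are $Q$-wise independent with this law. For this, use the usual polynomial construction over finite fields, once for each prime power in the size of the multiset.

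Finally, round the coefficients to rationals so that each margin changes by at most $\rho$ on $\{|\delta|\le\lambda\}$. The whole construction takes time $\operatorname{poly}(d_0)$. At $\delta=0$, every margin is at most $-1+\Lambda\rho^2+2\rho$. So every classifier is correct at $x$ when $\rho$ is small.

**Step 5: the satisfiable case.** Take $U_t=b_tu^{\otimes t}$. Then $|\delta|=1$ and $X_t=u^{\otimes t}$. Since $v\mapsto v\otimes u$ is an isometry, we have $P_\omega(\delta)=p(\omega u)$ and $R_\omega(\delta)=R(\omega u)$ for every $\omega$.

By (4), the rounded margins are at least $y_{a(\omega u)}$ in every coordinate. If $\alpha=1$, every classifier is therefore fooled.

If $\alpha<1$, note that $\omega u$ has the standard Gaussian moments up to order $Q$. The map $a(\cdot)$ is continuous almost everywhere. By the method of moments, $a(\omega u)$ tends to the uniform law as $Q\to\infty$, uniformly in $u$ and $d_0$. Hence $\ell(\delta)\ge\alpha$ for large $Q$.

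**Step 6: the unsatisfiable case.** Let $|\delta|\le\lambda$. The vector $P_\omega(\delta)$ has covariance $\sigma^2C_e$, where
$$\sigma^2=\sum_tw_t|X_t|^2\le\Gamma|\delta|^2\le(1+\rho)^2\lambda^2.$$
Similarly, $\operatorname{Var}R_\omega(\delta)\le\rho^2\Gamma\lambda^2$. It follows that $\mathbb ER_\omega(\delta)^2\le4\rho^2\lambda^2$, and so $\mathbb P(R_\omega(\delta)>\sqrt\rho)\le4\rho\lambda^2$.

Suppose that, along a sequence with $\zeta\to0$ and $Q\to\infty$, there are unsatisfiable formulas and perturbations $|\delta|\le\lambda$ with loss above $\tau(\alpha)+\eta$. Pass to a subsequence on which every $|X_t|$ converges, and let $\sigma$ now denote the limiting value.

The flattenings of $A_{a,t}\otimes X_t$ are Kronecker products, so by (5) their operator norms tend to zero. Theorem B applies for Gaussian $\omega$. Each fixed moment eventually agrees with the moment under our finite distribution. By the method of moments,
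$$\sum_aP_{\omega,a}(\delta)\,y_a\ \longrightarrow\ \mathcal N(-\mathbf 1,\ \sigma^2\operatorname{Cov}Y)\quad\text{in law.}$$

Put $\rho'=\Lambda\sqrt\rho+2\rho$. If a classifier is fooled, then either $R_\omega(\delta)>\sqrt\rho$, or some coordinate of this sum is at least $-\rho'$. The upper limit of the loss on the profile $Y$ is thus at most
$$F\!\left(\frac{(1+\rho)^2\lambda^2}{(1-\rho')^2}\operatorname{Cov}Y\right)+4\rho\lambda^2.$$
By Lemma 1(a), this is at most $F(\lambda^2\operatorname{Cov}Y)+\eta/4$, provided that $\rho$ was chosen small enough. Averaging over the profiles gives at most $\tau(\alpha)+\eta/2$, a contradiction.

So some fixed $\zeta$ and $Q$ give the required gap. A polynomial-time distinguisher would then decide 3-SAT in time $2^{\sqrt\nu\operatorname{polylog}\nu}$, contrary to rETH. An attack gives a distinguisher, because its loss can be evaluated. ∎

### A.3 Proof of Theorem 2

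We use Smooth Label Cover in the form of [13] and [5, Theorem 2.1]. An instance is a regular graph on a vertex set $V$, with a label set $[L]$ and maps $\pi_{ev},\pi_{ew}$ on $[L]$ for each edge $e=vw$. A labeling satisfies $e$ when the labels of $v$ and $w$ have the same image.

For all $\zeta,\gamma>0$ there are constants $L$ and $t=t(\zeta)$ such that it is NP-hard to distinguish satisfiable instances from those of value below $\zeta$. This holds for instances with three further properties:

- each map $\pi_{ev}$ is at most $t$-to-one;
- any two distinct labels of $v$ have the same image on at most a $\gamma$ fraction of the edges at $v$;
- any $b$ fraction of the vertices spans at least a $b^2/2$ fraction of the edges.

Let $\Pi$ be the orthogonal projector onto the families $(a_v)_{v\in V}$, with $a_v\in\mathbb R^L$, that satisfy
$$\sum_{i:\,\pi_{ev}(i)=j}a_v(i)=\sum_{i:\,\pi_{ew}(i)=j}a_w(i)\qquad\text{for all }e=vw\text{ and all }j.$$
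Fix a small $b>0$ and a rational $\epsilon$ with $|V|\le\epsilon^2\le(1+b)|V|$. Put $a=\epsilon\Pi\delta$. Take the uniform mixture, over $v\in V$ and $\omega\in\{\pm1\}^L$, of the classifiers with margins $\pm\langle\omega,a_v\rangle-1$.

A satisfying labeling gives a perturbation of norm at most one for which each $a_v$ is a basis vector. It fools every classifier.

Now suppose that the value is below $\zeta=b^{10}/64$, and let $|\delta|\le1$. Call $v$ *heavy* if $|a_v|\le1/b$ and $\|a_v\|_\infty\ge b$. We claim that less than a $b$ fraction of the vertices are heavy.

Suppose otherwise. A heavy vertex has at most $16t^2/b^4$ entries of magnitude at least $b/(4t)$. For small $\gamma$, at least a $b^2/4$ fraction of the edges join two heavy vertices and have both maps injective on these entries.

On such an edge, an entry of $a_v$ of magnitude at least $b$ gives a fiber sum of magnitude at least $3b/4$. So $a_w$ has an entry of magnitude at least $b/2$ with the same image. Label each heavy vertex by a random entry of magnitude at least $b/2$; there are at most $4/b^4$ of them. In expectation this satisfies at least a fraction $(b^2/4)(b^4/4)^2=\zeta$ of the edges. This contradiction proves the claim.

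At most a $2b^2$ fraction of the vertices have $|a_v|>1/b$. Each remaining vertex that is not heavy has $\|a_v\|_\infty<b$, and hence
$$\mathbb P_\omega\big(|\langle\omega,a_v\rangle|\ge1\big)\le H(|a_v|^2)+O(b^{2/3}),\qquad H(s)=2\bar\Phi(s^{-1/2}).$$
This is Chebyshev's inequality when $|a_v|\le b^{1/3}$, and the Berry–Esseen theorem otherwise.

The function $H$ is convex on $[0,1/3]$ and concave on $[1/3,\infty)$. Its tangent at $1$ is $2\bar\Phi(1)+\phi(1)(s-1)$, which is positive at $s=0$. This tangent therefore lies above $H$ everywhere. The average of $|a_v|^2$ is at most $1+b$, so $\ell(\delta)\le2\bar\Phi(1)+O(b^{2/3})$. ∎

### A.4 Proofs for Section 4

**Proof of Lemma 2.** Fix $i$ and put $z_i=\sum_{j\in[n]}z_{ij}$. If some $f_{ij}(\mu)\ge0$, then $h_i$ is fooled with probability at least $1/2\ge\tau(z_i)$.

Otherwise, rescale the margins so that $f_i(\mu)=-\mathbf 1$. Then $f_i(X_i)$ is a profile that lies in $\mathcal V$ with probability at least $z_i$. The probability of fooling $h_i$ is $F(s^2\lambda^2C)$ for some $C\succeq\operatorname{Cov}f_i(X_i)$. By Lemma 1 it is at least $\tau(z_i)-n(1-s)$. Jensen's inequality gives $\mathbb E\,\ell(\delta)\ge\tau(a)-n(1-s)$.

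Put $h=1-|\mu|^2\ge\operatorname{tr}\Sigma$. Then
$$\mathbb E|\delta|^2\le\lambda^2\big(1-(1-s^2)h\big),\qquad\operatorname{Var}|\delta|^2\le\lambda^4\big(4\mu^\top\Sigma\mu+2|\Sigma|^2\big)\le4\kappa\lambda^4h^2.$$
Chebyshev's inequality gives $\mathbb P(|\delta|>\lambda)\le4\kappa/(1-s^2)^2$. ∎

**Proof of Lemma 3.** Couple $(X_i,J_i)$ and $(X'_i,J'_i)$ so that $\mathbb P(J_i=J'_i=j)=\min(z_{ij},z'_{ij})$ for every $j$. Use the vector $(X_i+X'_i)/2$, with index $J_i$ when $J_i=J'_i$ and index $0$ otherwise.

The margin conditions hold because the margins are affine. The covariance of this vector is at most $(\operatorname{Cov}X_i+\operatorname{Cov}X'_i)/2$. The budget condition holds because $|\mu|^2$ is convex. ∎

**Proof of Lemma 4.** Let $z^*_{ij}=1$ if $j$ is the first index with $f_{ij}(\delta^*)\ge0$, and let $z^*_{ij}=0$ otherwise. Then $(z^*,\delta^*,0)$ is a relaxed attack of value $\ell^*$, and $\|z^*\|\le1$.

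Call a correction *good* if $\langle\Delta,z^*-\hat z\rangle\ge\beta/2$, in the inner product of $\|\cdot\|$. A good correction lowers $\|z^*-\hat z\|^2$ by at least $\beta^2/4$. Following good corrections from $\hat z=0$, the search must therefore reach a call of Zoom that records none.

Consider this call, and suppose that it records no $\kappa$-flat relaxed attack of value at least $\alpha-\kappa$. We show that it never stops early and that it maintains $|c_0-\delta^*|\le r$. This holds initially. Assume that it holds at the start of a round.

*Some hit comes from a probe for which $\delta^*$ is feasible.* Let $c$ be a center with $|c-\delta^*|\le r$. It lies within $2r$ of $c_0$, so it is not discarded. Since
$$2\langle c,\delta^*\rangle=1+|c|^2-|c-\delta^*|^2,$$
some grid value $b$ makes $(z^*,\delta^*,0)$ satisfy (2).

Suppose that this probe misses, and put $u=(\delta^*-c)/r$. The optimality condition for the least-norm point of a convex set gives
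$$\langle\Delta,z^*-\hat z\rangle+u^\top Wu>\beta.$$
The correction is not good, so $u^\top Wu>\beta/2$. The eigenvalues below $\beta/4$ contribute at most $\beta/4$ to this quantity. Since $|W|\le1$ and $|u|\le1$, Cauchy–Schwarz bounds the contribution of the other eigenvectors $w$ by $\max_w|\langle w,u\rangle|$. One of them therefore has $|\langle w,u\rangle|\ge\beta/4$.

The corresponding child lowers $|c-\delta^*|^2$ by at least $\beta^2r^2/16$. This can happen at most $16/\beta^2$ times in a row, so the tree contains a hit as claimed.

*All hits are close to each other and to the sphere.* Every hit satisfies
$$\|z-\hat z\|\le\beta,\qquad|\Sigma|\le\beta r^2,\qquad|\mu-c|^2\le\beta r^2,\qquad c^\top\Sigma c\le\beta^2r^4.$$
Let $(\bar z,\bar\mu,\bar\Sigma)$ be the average of two hits. Its value is at least $\alpha-2\sqrt n\,\beta\ge\alpha-\kappa$.

The point $\bar\mu$ lies within $3r$ of $c_0$, and hence within $5r$ of both centers. So each of the two covariances satisfies
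$$\sqrt{\bar\mu^\top\Sigma\bar\mu}\le\beta r^2+5\sqrt\beta\,r^2\le6\sqrt\beta\,r^2.$$
It follows that $\bar\mu^\top\bar\Sigma\bar\mu+|\bar\Sigma|^2\le37\beta r^4$. If $1-|\bar\mu|^2\ge r^2/64$, the average would be $\kappa$-flat, because $37\cdot64^2\beta\le\kappa$.

Hence $1-|\bar\mu|^2<r^2/64$ for every pair of hits. Pairing a hit with itself gives $1-|\mu|^2<r^2/64$. For any two hits, the parallelogram identity gives $|\mu-\mu'|^2/4\le1-|\bar\mu|^2$, so $|\mu-\mu'|<r/4$.

*The radius can be halved.* For the hit found in the first part, both $\mu$ and $\delta^*$ satisfy (2). Therefore
$$|\delta^*-c|^2=|\mu-c|^2+1-|\mu|^2-2\langle c,\delta^*-\mu\rangle\le(1/64+5\beta)\,r^2.$$
It follows that $|\delta^*-\mu|\le\big(\sqrt{1/64+5\beta}+\sqrt\beta\big)r\le r/4$. The mean of every hit is thus within $r/2$ of $\delta^*$, and the invariant is preserved.

After $B$ rounds, the recorded center lies within $2^{-B}$ of $\delta^*$. ∎

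**Proof of Theorem 3.** We first describe a clean-up step. There is an integer $B_0$, polynomial in the input size, with the following property. If a point of norm at most $\lambda+2^{-B_0}$ satisfies some of the inequalities $f_{ij}\ge0$ up to an error $2^{-B_0}$, then these inequalities have an exact solution of norm at most $\lambda$.

This follows from three standard facts about rational systems:

- An infeasible system has a Farkas certificate of polynomial size.
- For a feasible system, Hoffman's bound places an exact solution near each approximate one, with a constant of polynomial bit size.
- The least squared norm of a solution is a rational number of polynomial size.

Exact convex quadratic programming [16] finds the least-norm solution. We apply this step to every candidate point, using all the inequalities that the point satisfies up to $2^{-B_0}$. We discard the candidate if there is no solution of norm at most $\lambda$.

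Choose $B\ge B_0$, still polynomial, so that moving a point by $2^{-B}$ changes each margin by at most $2^{-B_0}$. Choose $s\in[1/2,1)$ with $n(1-s)\le\eta/6$. Then choose $\kappa$ so that $4\kappa/(1-s^2)^2\le\eta/6$, and so that $\tau$ varies by at most $\eta/6$ on intervals of length $2\kappa$.

Run the search for every multiple $\alpha$ of $\kappa$ in $[0,1]$. The candidates are the origin, the recorded centers, and $\lceil4/\eta\rceil$ samples from $\mathcal N(\mu,s^2\lambda^2\Sigma)$ for each recorded relaxed attack. Return the cleaned candidate of largest loss, without its extra coordinate.

One target satisfies $\ell^*-\kappa<\alpha\le\ell^*$. If Lemma 4 gives a point near $\delta^*$, the clean-up produces a loss of at least $\ell^*\ge\tau(\ell^*)$. Otherwise, Lemma 2 gives samples whose expected loss is at least $\tau(\ell^*)-\eta/2$, counting samples outside the ball as zero. Each of them reaches $\tau(\ell^*)-\eta$ with probability at least $\eta/2$. The algorithm thus fails with probability at most $e^{-2}<1/3$.

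It remains to account for finite precision. Solve the probes by the ellipsoid method after relaxing each constraint by $2^{-B'}$. Compute eigendecompositions and Gaussian samples to the same precision. An approximate solution becomes a relaxed attack after an exponentially small change of the solution, the margins and the budget.

Since $r\ge2^{-B}$, a sufficiently large polynomial $B'$ makes all these errors negligible compared with $\beta^2r^4$ and $2^{-B_0}$. Doubling the two depth limits absorbs them in the progress estimates of Lemma 4. The clean-up removes them from the output. ∎

### A.5 Proof of Theorem 4

**Upper bound.** Let $J$ equal each $j\in[n]$ with probability $z/n$, and $0$ otherwise. The profile $Y_j=(\mathbb 1\{J=j\}-1)/(1-z/n)$ lies in $\mathcal V$ with probability $z$. A union bound gives
$$\psi_k(z,\lambda)\le n\,\bar\Phi\big(\sqrt{n/z-1}\,/\lambda\big).\tag{6}$$

**Lemma 5 (Reflection bound).** Let $Y$ be a profile, and let $p_j=\mathbb P(J(Y)=j)$ for $j\in[n]$. Put
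$$S_j=\bar\Phi\big(\sqrt{1/p_j-1}\,/\lambda\big),\qquad S=\sum_jS_j,\qquad F=F(\lambda^2\operatorname{Cov}Y),$$
with $S_j=0$ when $p_j=0$. Suppose that $S>0$. Then
$$F\ge\max_jS_j,\qquad F\ge\frac12-\frac1{\sqrt{8S}},\qquad F\ge S'-2S'^2\quad\text{for all }0\le S'\le S.$$

*Proof.* Consider only the indices with $p_j>0$. Work in the Euclidean space of centered functions of $Y$, with the covariance as inner product and with its standard Gaussian measure. Let
$$w_j=\lambda(Y_j+1),\qquad a_j=\frac1\lambda\left(\frac{\mathbb 1\{J(Y)=j\}}{p_j}-1\right).$$
Then $\langle w_j,a_j\rangle\ge1$ and $\bar\Phi(|a_j|)=S_j$. For $j\ne l$ we have $\langle a_j,a_l\rangle=-1/\lambda^2$. The half-space $H_j=\{\xi:\langle w_j,\xi\rangle\ge1\}$ contains $a_j$, and the union $H$ of these half-spaces has measure at most $F$.

Put
$$\chi_j(\xi)=\min\{1,\ e^{2\langle a_j,\,\xi-a_j\rangle}\}.$$
The product of $\chi_j$ with the Gaussian density is the minimum of that density and its reflection through the point $a_j$. This product is symmetric about $a_j$ and has mass $2S_j$. Every closed half-space that contains $a_j$ carries at least half of this mass. Hence
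$$\mathbb E\chi_j=2S_j,\qquad\mathbb E[\chi_j\mathbb 1_{H_j}]\ge S_j.$$
This proves the first bound.

For $j\ne l$, the functions $\chi_j$ and $\chi_l$ are increasing functions of two negatively correlated, jointly Gaussian variables. So $\mathbb E\chi_j\chi_l\le4S_jS_l$. The sum $\chi=\sum_j\chi_j$ therefore has mean $2S$ and variance at most $2S$. By Cauchy–Schwarz,
$$S\le\mathbb E[\chi\mathbb 1_H]\le2SF+\tfrac12\sqrt{2S},$$
which is the second bound.

Finally, let $t_j=(S'/S)\chi_j\mathbb 1_{H_j}\in[0,1]$. Then
$$\mathbb 1_H\ge1-\prod_j(1-t_j)\ge\sum_jt_j-\sum_{j<l}t_jt_l.$$
Taking expectations gives the third bound. ∎

**Part (a).** Let $g(p)=\bar\Phi(t)$, where $t=\sqrt{1/p-1}$, and let $g(0)=0$. Differentiation gives
$$g'(p)=\frac{\phi(t)(1+t^2)^2}{2t},\qquad\frac{d}{dt}\ln g'(p)=-\frac{(t^2-1)^2}{t(1+t^2)}\le0.$$
Since $t$ decreases as $p$ increases, $g$ is increasing and convex. The same is then true of $G_k(z)=ng(z/n)$.

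Let $\lambda=1$ and $\sum p_j\ge z$. Then $S=\sum g(p_j)\ge G_k(z)$. Lemma 5 with $S'=G_k(z)$ gives
$$\psi_k(z,1)\ge G_k(z)\big(1-2G_k(1)\big).$$
We have $G_k(1)\le2g(1/2)<1/2$, so the right side is convex in $z$. It is therefore a lower bound for $\tau_k(z,1)$. The upper bound is (6).

**Part (b).** Let $n=2$, and let $Y$ be a profile supported in $\mathcal V$. By Lemma 1(b), and since $2\bar\Phi(1)<1/2$, it suffices to treat $\mathbb E[Y\mid J(Y)]$. This profile has two atoms, so the space in the proof of Lemma 5 is a line.

The points $a_1$ and $a_2$ lie on opposite sides of the origin, and neither $H_1$ nor $H_2$ contains the origin. The two half-lines are therefore disjoint, and
$$F\ge g(p_1)+g(1-p_1)\ge2g(1/2)=2\bar\Phi(1).$$
The reverse inequality for $\tau_3(1,1)$ is (6).

**Part (c).** If $c^2z<1$, then (6) gives $\psi_k(z,\lambda_k)\le k^{1-1/(c^2z)+o(1)}\to0$. This settles the case $c<1$.

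Now let $c^2z>1$, and fix $z'$ with $1/c^2<z'<z$. Consider any profile with $\sum p_j\ge z$. If some $p_j\ge(\ln k)^2/n$, then $F\ge S_j\ge1/2-o(1)$.

Otherwise, note that the indices with $p_j\ge z'/n$ have total mass at least $z-z'$. There are therefore at least $(z-z')n/(\ln k)^2$ of them, and each has
$$S_j\ge\bar\Phi\!\left(\sqrt{\frac{2\ln k}{c^2z'}}\right)=k^{-1/(c^2z')-o(1)}.$$
So $S\to\infty$, and Lemma 5 again gives $F\ge1/2-o(1)$. Both estimates are uniform over profiles. With Lemma 1(c), they show that $\psi_k(z,\lambda_k)\to1/2$.

For $c>1$, inequality (3) with $z_0\downarrow1/c^2$ now gives the stated lower limit. For the upper limit, take $z<1/c^2$, so that $\tau_k(z,\lambda_k)\to0$. Use monotonicity on $[0,z]$, and convexity on $[z,1]$ together with $\tau_k(1,\lambda_k)\le1/2$. Letting $z\uparrow1/c^2$ completes the proof. ∎
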